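# On the spectra of the frame operators of fusion frame systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion frame system has three kinds of frame operators: the local ones, the fusion frame operator and the global frame operator. In finite dimensions, Horn's inequalities describe their possible spectra as long as one of the last two is disregarded.

In this paper we prescribe the spectra on all three levels. We show that every finite set of polynomial equations in unitary operators, with rational coefficients, is equivalent to such a prescription. This holds already for fusion Riesz bases whose local and fusion frame operators have at most two eigenvalues. It also holds when the fusion frame and the global frame are both Parseval. We then characterize the rational affine sections of the sets of admissible squared weights, simultaneously for finite-dimensional and for arbitrary Hilbert spaces. In the latter case they are exactly the effectively closed sets. In particular, existence is undecidable for a fixed number of subspaces and fixed spectra.

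## 1 Introduction

The spectrum of the frame operator decides how stably a frame reconstructs a signal [5]. Constructing frames with a given spectrum is therefore a basic task of frame theory.

Fusion frames go back to Casazza and Kutyniok [3]. Placing a local frame in each subspace gives a fusion frame system [4], with local frame operators $S_{\varphi^{(i)}}$, a fusion frame operator $S_V$ and a global frame operator $S_{v\varphi}$. Köhldorfer and Balazs [10] related these operators by the identity (1) below and used it to transfer properties between the levels. They showed, for instance, that on a fusion Riesz basis the equation $S_{v\varphi}=S_V$ forces all local frames to be Parseval. Such results are first cases of a general question: *which spectra can the three kinds of frame operators have together, and for which weights?*

Much is known if either $S_V$ or $S_{v\varphi}$ is disregarded. In finite dimensions, with prescribed multiplicities, the answer is given by Horn's linear inequalities [9]; see [2, 13] for fusion frames. The solutions then form a connected space [16]. In arbitrary Hilbert spaces, tight fusion frames with equal weights exist for an explicit set of parameters [12], and there are partial results for unequal weights [19].

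We show that no such description exists for the three levels together, and we determine what takes its place. First, the problem is universal (Theorems 4.3 and 4.4). The solutions of any finite set of rational polynomial equations in unitaries correspond bijectively to the fusion frame systems with certain weights and spectra. No dimensions or multiplicities need to be prescribed. Our main result, Theorem 4.5, fixes the spectra and lets the squared weights run through a rational affine family. The parameters realizable in some Hilbert space form a computable intersection of closed semialgebraic sets, and those realizable in finite dimensions form a computable union of such sets. Apart from the obvious inclusion, there is no other restriction on this pair of sets.

The closest earlier results concern equations of unrestricted shape. Building on Slofstra [20], Fritz [6] proved that it is undecidable whether a given list of partitions of unity can be satisfied by projections. Fu, Miller and Slofstra [8] obtained undecidability at constant size for quantum correlations. The theory of $*$-wild problems [17] embeds arbitrary tuples of unitaries *into* the solutions of various spectral problems, but an embedding gives no control over non-existence. For matrices, spectral conditions on several overlapping sums are known to destroy convexity [1].

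Our main new tool is Proposition 4.2, by which the spectrum of the single operator $S_{v\varphi}$ enforces arbitrarily many operator identities between the local frames. In Section 3 we also use three familiar devices: $3\times3$ block matrices to encode products (compare [17]), real coordinates to simulate machines (compare [11]), and sums of squares as certificates (compare [7]).

## 2 Preliminaries

Hilbert spaces are complex and separable, and ambient spaces are non-zero. We write $\mathcal I$ for the identity, and $\mathcal N(T)$, $\mathcal R(T)$, $\sigma(T)$ for the kernel, range and spectrum of $T$. Projections are orthogonal, and $\pi_V$ is the projection onto $V$. A map is *rational affine* if it is affine with rational coefficients.

We will use the following fact twice.

**(P)** If a projection $P$ is a convex combination of projections $P_i$ with positive coefficients, then $P_i=P$ for all $i$.

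Indeed, every $P_i$ must vanish on $\mathcal N(P)$, and every $\mathcal I-P_i$ on $\mathcal R(P)$.

### 2.1 Fusion Frame Systems

Let $V_1,\dots,V_n$ be closed subspaces of $\mathcal H$ with weights $v_i>0$. The synthesis operator is $D_V:\bigoplus_iV_i\to\mathcal H$, $(f_i)\mapsto\sum_iv_if_i$. We put $C_V=D_V^*$ and $S_V=D_VC_V$. The family $V=(V_i,v_i)$ is a *fusion frame* if $S_V$ is invertible, and a *fusion Riesz basis* if $D_V$ is bijective.

A *fusion frame system* is a fusion frame together with a frame $\varphi^{(i)}=(\varphi_{ij})_j$ for each $V_i$. Its global frame is $v\varphi=(v_i\varphi_{ij})_{i,j}$. By [10, Proposition 4.2],

$$
S_V=\sum_{i=1}^nv_i^2\pi_{V_i},\qquad
S_{v\varphi}=D_V\Big(\bigoplus_{i=1}^nS_{\varphi^{(i)}}\Big)C_V=\sum_{i=1}^nv_i^2S_{\varphi^{(i)}}\pi_{V_i}.\tag{1}
$$

Every positive invertible $S$ on $V_i$ is the frame operator of a Riesz basis, namely the image of an orthonormal basis under $S^{1/2}$. We therefore specify local frames only by their frame operators. Two systems with the same weights are *equivalent* if a unitary maps the subspaces of one onto those of the other and intertwines the local frame operators.

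**Definition 2.1.** A *spectral type* is a list $\Lambda=(\Lambda_1,\dots,\Lambda_n;\Lambda_{\rm fus},\Lambda_{\rm glob})$ of non-empty finite sets of positive rational numbers. A fusion frame system has type $\Lambda$ if

$$
\sigma(S_{\varphi^{(i)}})=\Lambda_i\quad(1\le i\le n),\qquad\sigma(S_V)=\Lambda_{\rm fus},\qquad\sigma(S_{v\varphi})=\Lambda_{\rm glob}.
$$

We denote by $W(\Lambda)$ the set of squared weights $(v_1^2,\dots,v_n^2)$ of all systems of type $\Lambda$. The subset obtained from systems with $\dim\mathcal H<\infty$ is $W_{\rm fin}(\Lambda)$.

### 2.2 Semialgebraic Sets and Computability

Parameters $t$ range over a cube $[0,1]^k$. A *basic set* is a subset of a cube defined by finitely many inequalities $p\ge0$, where the $p$ are integer polynomials. A *computable union* is the union of a sequence of basic sets produced by an algorithm. A *computable intersection* is defined likewise.

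We need three classical results.

- **Tarski's theorem.** The ordered field $\mathbb R$ has effective quantifier elimination. In particular, its first-order theory is decidable.
- **The finiteness theorem** [18, Section 2.4]. A closed subset of the cube which is semialgebraic over $\mathbb Q$ is a finite union of basic sets. By Tarski's theorem, such a representation can be found by search.
- **Minsky's theorem** [14]. Every computable infinite word over a finite alphabet is printed by a finite deterministic program with finitely many counters, all initially zero. Each labelled instruction prints a letter, increments a counter, or branches on whether a counter is zero and decrements it if it is not.

Computable intersections are precisely the *effectively closed* sets, obtained by deleting a computable sequence of open rational balls from the cube. One may equally delete a computable sequence of relatively open sets which are semialgebraic over $\mathbb Q$. Indeed, Tarski's theorem lets us list the rational balls whose intersection with the cube lies in such a set.

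## 3 Operator equations with parameters

A *unitary problem* consists of finitely many equations

$$
\sum_g\gamma_g(t)\,g(u_1,\dots,u_m)=0
$$

in unknown unitaries $u_a$. Here $g$ runs through finitely many words in the $u_a$ and $u_a^*$, and the $\gamma_g$ are rational affine. A *projection problem* consists of finitely many equations

$$
\sum_{x\in X}\alpha_{yx}(t)\,p_x=\beta_y(t)\,\mathcal I\qquad(y\in Y)\tag{2}
$$

in finitely many unknown projections $p_x$, again with rational affine coefficients. Solutions act on non-zero Hilbert spaces and are classified up to unitary equivalence.

**Proposition 3.1.** *For every unitary problem there is a projection problem, with all $\alpha_{yx}>0$ on $[0,1]^k$, such that for each $t$ the classes of solutions of the two problems are in bijection. A solution $(u_a)$ on $\mathcal L$ corresponds to projections on $\mathcal L^3$ whose entries are fixed polynomials in the $u_a,u_a^*$. Each of these projections is unitarily equivalent to $\mathcal I\oplus0\oplus0$ or to its complement.*

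*Proof.* We introduce new unknowns for adjoints and for subwords. They are determined by the old ones, and the equations take the forms

$$
u_0=\mathcal I,\qquad u_au_b=u_c,\qquad\sum_a\gamma_a(t)u_a=0.
$$

Take projections $e_1,e_2,e_3$ with $e_1+e_2+e_3=\mathcal I$. They are mutually orthogonal. For every $a$ and every pair $jl\in\{12,23,13\}$ take two further projections $q_\pm$, subject to

$$
q_++q_-=\tfrac25e_j+\tfrac85e_l,
$$

and abbreviate $h^a_{jl}=\frac54(q_+-q_-)$.

Put $s=q_++q_-$ and $d=q_+-q_-$. The self-adjoint operators $(s\pm d)/2$ are both idempotent if and only if

$$
sd+ds=2d,\qquad d^2=2s-s^2=\tfrac{16}{25}(e_j+e_l).
$$

The first equation says that only the blocks $jl$ and $lj$ of $d$ can be non-zero. Hence the possible pairs $q_\pm$ correspond exactly to the unitaries $U^a_{jl}:\mathcal R(e_l)\to\mathcal R(e_j)$, via $h^a_{jl}=U^a_{jl}+(U^a_{jl})^*$.

For a triple $(a,b,c)$ consider the equation

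$$
\mathcal I+h^a_{12}+h^b_{23}+h^c_{13}=3q_{abc}\tag{3}
$$

with a new projection $q_{abc}$. The block $13$ of $q_{abc}^2=q_{abc}$ gives $U^a_{12}U^b_{23}=U^c_{13}$. Conversely, if this identity holds, the left side of (3) is $3ZZ^*$ for the isometric column $Z=3^{-1/2}(U^c_{13},U^b_{23},\mathcal I)^T$. So (3) expresses exactly this identity.

We impose (3) for all triples $(a,0,a)$ and $(0,a,a)$, and identify the three ranges with one space $\mathcal L$ by means of $U^0_{12}$ and $U^0_{23}$. Then $U^a_{12}=U^a_{23}=U^a_{13}=:u_a$ and $u_0=\mathcal I$. Each equation $u_au_b=u_c$ is now an instance of (3). Each linear equation becomes $\sum_a\gamma_a(t)h^a_{12}=0$, because the $\gamma_a$ are real.

A unitary intertwining two solutions intertwines the $e_j$ and the $U^0_{jl}$. It therefore has the form $U\oplus U\oplus U$, where $U$ intertwines the $u_a$. This gives the bijection. By their explicit form, all projections used so far are unitarily equivalent to $e_1$.

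Finally, adjoin for each unknown $p$ a new unknown $p'$ and the equation $p+p'=\mathcal I$. Adjoin also the sum of these equations, in which every unknown has coefficient $1$. Adding a large multiple of this sum to all other equations makes every coefficient positive on the cube and does not change the solutions. ∎

Next we ask for which $t$ a unitary problem can be solved. We begin with a commutative construction.

**Lemma 3.2.** *Let $E_0\subseteq E\subseteq[0,1]^k$, where $E_0$ is a computable union and $E$ a computable intersection. There are a finite union $\Gamma\subseteq[-1,1]^q\times[-1,1]^q$ of basic sets and a rational vector $\zeta\in[-1,1]^{q-k}$ with the following properties. Call $(\xi_j)_{j\ge0}$ a $t$-path if $\xi_0=(t,\zeta)$ and $(\xi_j,\xi_{j+1})\in\Gamma$ for all $j$. Then:*

*(a) A $t$-path exists if and only if $t\in E$.*

*(b) If $t\in E_0$, some $t$-path is eventually constant.*

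*(c) If some $t$-path takes only finitely many values, then $t\in E_0$.*

*Proof.* Consider real registers $\rho_1,\rho_2,\rho_3$, initially zero, and the finitely many operations

$$
\rho_1:=\pm1,\qquad\rho_1:=\rho_1/2,\qquad\rho_1:=t_l\rho_1,\qquad\rho_2:=\rho_2+\rho_1,\qquad(\rho_2,\rho_3):=(0,\min(\rho_2,\rho_3)).
$$

An integer polynomial $p$ is a sum of $M$ monomials with coefficients $\pm1$, for some $M$. The operations can accumulate $2^{-M}p(t)$ in $\rho_2$ without leaving $[-1,1]$. From a basic set $F$ we can therefore compute a finite word $\omega(F)$ of operations with the following effect. Started with $\rho_2=\rho_3=0$, it ends with $\rho_2=0$ and $\rho_3\le0$, where $\rho_3=0$ if and only if $t\in F$.

We add two more letters. The letter TEST changes nothing, but can be executed only if $\rho_3=0$. The letter EXIT offers a choice. One may set $\rho_3:=0$ and continue, or, provided that $\rho_3=0$, jump to a final label. At the final label the only possible step leaves the whole state unchanged.

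Write $E=\bigcap_jF_j$ and $E_0=\bigcup_jF_j'$ with computable sequences of basic sets. The word

$$
\omega(F_1)\ \text{TEST}\ \omega(F_1')\ \text{EXIT}\ \omega(F_2)\ \text{TEST}\ \omega(F_2')\ \text{EXIT}\ \cdots
$$

is computable. Take a counter program which prints it, and let the program execute each letter instead of printing it.

A state consists of $t$, the registers, the current label, the counters and a clock. Labels are coded by distinct rationals in $[0,1]$. A counter with value $c$ is coded by $2^{-c}$, so the two outcomes of a zero test are the closed conditions "$=1$" and "$\le\frac12$". The clock starts at $1$ and is halved by every step taken from a non-final label. Thus each instruction is described by a finite union of basic sets. Let $\Gamma$ be the union of these sets, and let $(t,\zeta)$ be the initial state.

If $t\in E$, we obtain a $t$-path by never jumping to the final label. If $t\in F_j'\subseteq E$, we may jump at the $j$-th EXIT, which proves (b). Conversely, a $t$-path which avoids the final label passes every TEST, so $t\in E$. A $t$-path which reaches the final label shows that $t\in E_0\subseteq E$. This proves (a). Because of the clock, a path with finitely many values must reach the final label, which proves (c). ∎

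**Proposition 3.3.** *For $E_0\subseteq E$ as in Lemma 3.2, there is a unitary problem which has a solution if and only if $t\in E$, and a finite-dimensional solution if and only if $t\in E_0$. Its coefficients determine $t$.*

*Proof.* Write $\Gamma=\bigcup_\mu\bigcap_\nu\{g_{\mu\nu}\ge0\}$, with rational polynomials scaled so that $g_{\mu\nu}\le1$ on the cube. Put

$$
g(\xi,\xi',\eta)=\prod_\mu\sum_\nu\big(g_{\mu\nu}(\xi,\xi')-\eta_{\mu\nu}^2\big)^2.
$$

A point $(\xi,\xi')$ of the cube lies in $\Gamma$ if and only if $g(\xi,\xi',\eta)=0$ for some $\eta$ with entries in $[-1,1]$.

Our unknowns are tuples $T,T',Z$ of self-adjoint contractions and four contractions $A_1,A_2,B_1,B_2$. We require that all members of $T,T',Z$ commute and that

$$
\begin{gathered}
g(T,T',Z)=0,\qquad A_1^*A_1+A_2^*A_2=B_1^*B_1+B_2^*B_2=\mathcal I,\\
T_lA_i=A_iT'_l,\qquad T_lB_i=(t,\zeta)_l\,B_i\qquad(1\le l\le q,\ i=1,2).
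\end{gathered}\tag{4}
$$

The self-adjoint contractions are exactly the operators $\frac12(u+u^*)$ with $u$ unitary. Every contraction has the form $\frac12(u+u^*+\tilde u-\tilde u^*)$ with unitaries $u,\tilde u$. These substitutions turn (4) into a unitary problem which is solvable on the same Hilbert spaces. The numbers $\pm t_l/2$ occur among its coefficients.

Suppose that (4) has a solution on $\mathcal L$, and write $\sigma$ also for joint spectra. The isometry $A=(A_1,A_2)^T:\mathcal L\to\mathcal L^2$ intertwines $T'$ with $T\oplus T$. Hence $\sigma(T')\subseteq\sigma(T)$. In the same way, $B=(B_1,B_2)^T$ shows that $(t,\zeta)\in\sigma(T)$.

Every $\xi\in\sigma(T)$ extends to a point $(\xi,\xi',\eta)\in\sigma(T,T',Z)$. Then $(\xi,\xi')\in\Gamma$ and $\xi'\in\sigma(T')\subseteq\sigma(T)$. So $\sigma(T)$ contains a $t$-path, and $t\in E$. If $\dim\mathcal L<\infty$, then $\sigma(T)$ is finite, and $t\in E_0$.

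Conversely, let $(\xi_j)$ be a $t$-path. Put $\mathcal L=\bigoplus_{j\ge0}\mathcal L_j$ with $\mathcal L_j=\ell^2$. On $\mathcal L_j$ let $(T,T',Z)$ act as scalars $(\xi_j,\xi_{j+1},\eta_j)$ at which $g$ vanishes. Choose isometries $A$ and $B$ with $A\mathcal L_j\subseteq\mathcal L_{j+1}^2$ and $B\mathcal L\subseteq\mathcal L_0^2$. This solves (4).

If the path is constant from the index $M\ge1$ on, use only $\mathcal L_0,\dots,\mathcal L_M$, with

$$
\dim\mathcal L_j=2^{M-1-j}\quad(j<M),\qquad\dim\mathcal L_M=1.
$$

Let $A$ map $\mathcal L_j$ onto $\mathcal L_{j+1}^2$ for $j\le M-2$, and $\mathcal L_{M-1}\oplus\mathcal L_M$ onto $\mathcal L_M^2$. The isometry $B$ exists because $\dim\mathcal L=2^M=2\dim\mathcal L_0$. This gives a finite-dimensional solution for every $t\in E_0$. ∎

The next result will show that no other sets can occur.

**Proposition 3.4.** *Consider a projection problem (2) and a subset $X'\subseteq X$. Let $E$ be the set of $t$ for which there is a solution with $p_x\ne0$ for all $x\in X'$. Define $E_0$ likewise with finite-dimensional solutions. Then $E$ is a computable intersection and $E_0$ is a computable union.*

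*Proof.* Fix a finite dimension and the ranks of all $p_x$. The pairs of a parameter and a solution form a compact set which is semialgebraic over $\mathbb Q$. By Tarski's theorem and the finiteness theorem, its image in $[0,1]^k$ can effectively be written as a finite union of basic sets. Running through all dimensions and permitted ranks proves the claim on $E_0$.

For $E$, let $\mathcal A$ be the real group algebra of the free product of $|X|$ groups of order two, with its usual involution and the $\ell^1$-norm. Identify $p_x$ with $\frac12(1+g_x)$, where $g_x$ is the corresponding generator. Put $h_y(t)=\sum_x\alpha_{yx}(t)p_x-\beta_y(t)$. Let $\mathcal C_t$ be the convex cone of finite sums of elements

$$
b^*b,\qquad b-b^*,\qquad b\,h_y(t)\,b'\qquad(b,b'\in\mathcal A,\ y\in Y).
$$

We claim that $p_x$ vanishes in every solution at $t$ if and only if

$$
\|p_x+c\|_1<1\quad\text{for some }c\in\mathcal C_t.\tag{5}
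$$

If (5) holds, then in every solution $0\le p_x\le\operatorname{Re}(p_x+c)$. So $\|p_x\|<1$, and $p_x=0$.

If (5) fails, then $-p_x$ is not in the closure of $\mathcal C_t$. The Hahn–Banach theorem gives a functional $\psi$ with $\psi\ge0$ on $\mathcal C_t$ and $\psi(p_x)>0$. It is symmetric and positive, and it vanishes on the ideal generated by the $h_y(t)$. Its complexified GNS representation is a solution with $p_x\neq0$. This proves the claim. The same argument with $1$ in place of $p_x$ characterizes the absence of any solution.

Direct sums of solutions are solutions. Hence $t\notin E$ if and only if (5) holds for $1$ or for some $p_x$ with $x\in X'$. By density, the elements $b,b'$ may be taken with rational coefficients. Such certificates can be enumerated, and each is valid on a relatively open set of $t$ which is semialgebraic over $\mathbb Q$. Thus $E$ is effectively closed. ∎

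## 4 Fusion frame systems with prescribed spectra

### 4.1 Operator identities enforced by spectra

We first choose weights for which the spectrum of $S_V$ determines the subspaces. Let $n\ge2$ and

$$
v_i^2=1-\frac{c_i}2,\qquad c_i>0,\qquad\sum_{i=1}^nc_i=1.\tag{6}
$$

For a Hilbert space $\mathcal K$, let $\iota_i:\mathcal K\to\mathcal K^n$ be the coordinate embeddings. Define

$$
J=\sum_i\sqrt{c_i}\,\iota_i,\qquad G=\mathcal I-\tfrac12JJ^*,\qquad R_i=v_i^{-1}G^{1/2}\iota_i.
$$

Then $J$ and the $R_i$ are isometries. Given positive invertible operators $S_1,\dots,S_n$ on $\mathcal K$, the associated *model system* in $\mathcal K^n$ has subspaces $\mathcal R(R_i)$ and local frame operators $R_iS_iR_i^*$. By (1),

$$
S_V=G,\qquad S_{v\varphi}=G^{1/2}\Delta G^{1/2},\qquad\text{where }\Delta=\bigoplus_iS_i.\tag{7}
$$

The next lemma extends the rigidity of simplex configurations, which for equal weights can be found in [12].

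**Lemma 4.1.** *Every fusion frame system with weights (6) and $\sigma(S_V)\subseteq\{\frac12,1\}$ is equivalent to a model system. In particular, $V$ is a fusion Riesz basis and $\sigma(S_V)=\{\frac12,1\}$. Two model systems are equivalent if and only if their tuples $(S_i)$ are unitarily equivalent.*

*Proof.* The operator $P=2(\mathcal I-C_VD_V)$ on $\bigoplus_iV_i$ has spectrum in $\{0,1,2\}$ and diagonal blocks $c_i\mathcal I$. So the restriction of $P^{1/2}$ to the $i$-th summand is $\sqrt{c_i}\,U_i$ for an isometry $U_i$, and

$$
P=\sum_ic_iU_iU_i^*\le\mathcal I.
$$

Hence $P$ is a projection. By (P), each $U_i$ maps $V_i$ unitarily onto $\mathcal K:=\mathcal R(P)$.

The block $il$ of $P$ is $\sqrt{c_ic_l}\,U_i^*U_l$. If we identify $\bigoplus_iV_i$ with $\mathcal K^n$ by $\bigoplus_iU_i$, then $P=JJ^*$ and $C_VD_V=G$. Thus the surjective operator $D_V$ is also injective. The unitary factor in its polar decomposition maps $\mathcal R(R_i)$ onto $V_i$, which proves the first two assertions.

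A unitary equivalence of model systems intertwines the operators $S_V=G$. It therefore respects the coordinate spaces $G^{-1/2}\mathcal R(R_i)$ and is block diagonal. Since it intertwines the operators $JJ^*$, its blocks all equal one unitary, and this unitary intertwines the $S_i$. The converse is clear. ∎

We now choose the global spectrum. Fix $N\in\mathbb N$ and put $\lambda_0=0$ and

$$
\lambda_j=3^j,\qquad\mu_j=\frac{N+j-1}{N+j}\,\lambda_j\quad(1\le j\le N),\qquad f(z)=2\prod_{j=1}^N\frac{\mu_j-z}{\lambda_j-z}.
$$

Then $\lambda_{j-1}<\lambda_j/2\le\mu_j<\lambda_j$. We have $f(\infty)=2$ and, by telescoping, $f(0)=1$. Partial fractions give rational numbers $r_j,\omega_j$ with

$$
f(z)=1-z\sum_{j=1}^N\frac{r_j}{\lambda_j-z},\qquad\frac1{f(z)}=\frac12+\sum_{j=1}^N\frac{\omega_j\mu_j}{\mu_j-z}.\tag{8}
$$

The function $f$ is negative exactly on the intervals $(\mu_j,\lambda_j)$. Letting $z\uparrow\lambda_j$ and $z\uparrow\mu_j$ shows that $r_j>0$ and $\omega_j>0$. The values at $\infty$ and at $0$ give $\sum_jr_j=1$ and $\sum_j\omega_j=\frac12$. Since $1/f$ vanishes at $\lambda_l$, we also obtain

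$$
\sum_{j=1}^N\omega_j\,\frac{\lambda_l-2\mu_j}{\lambda_l-\mu_j}=0\qquad(1\le l\le N).\tag{9}
$$

**Proposition 4.2.** *Consider a model system with $\sigma(S_i)\subseteq\{\lambda_1,\dots,\lambda_N\}$ for all $i$. Let $P_{ij}$ be the projection onto $\mathcal N(S_i-\lambda_j)$. Then the following are equivalent.*

*(i) $\sigma(S_{v\varphi})\subseteq\{\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_N\}$.*

*(ii) $\sum_{i=1}^nc_iP_{ij}=r_j\mathcal I$ for $j=1,\dots,N$.*

*In that case every $\mu_j$ lies in $\sigma(S_{v\varphi})$. So does $\lambda_j$, provided that $P_{ij}=\mathcal I$ and $P_{lj}\ne0$ for some $i\ne l$.*

*Proof.* Put $M_j=\sum_ic_iP_{ij}$, so that $M_j\ge0$ and $\sum_jM_j=\mathcal I$. Since $G^{-1}=\mathcal I+JJ^*$, equation (7) gives

$$
S_{v\varphi}-z=G^{1/2}(\Delta-z-zJJ^*)\,G^{1/2}.\tag{10}
$$

Recall that $\mathcal I-AB$ is invertible if and only if $\mathcal I-BA$ is. For $z\notin\{\lambda_1,\dots,\lambda_N\}$, the operator (10) is therefore invertible if and only if

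$$
M(z):=\mathcal I-zJ^*(\Delta-z)^{-1}J=\mathcal I-z\sum_{l=1}^N\frac{M_l}{\lambda_l-z}=\sum_{l=1}^N\frac{\lambda_l-2z}{\lambda_l-z}\,M_l\tag{11}
$$

is invertible.

(i) ⇒ (ii): On the interval $(\lambda_{j-1},\mu_j)$, the operators $M(z)$ form a norm continuous path of invertible self-adjoint operators. For $\lambda_{j-1}<z<\lambda_j/2$, all coefficients in the last sum of (11) are positive. So $M(z)$ is positive there, and hence on the whole interval. It follows that $M(\mu_j)\ge0$ for every $j$.

On the other hand, (9) and (11) give

$$
\sum_{j=1}^N\omega_jM(\mu_j)=0.
$$

Thus $M(\mu_j)=0$ for every $j$. The operator polynomial $(M(z)-f(z)\mathcal I)\prod_l(\lambda_l-z)$ has degree at most $N$ and vanishes at $0,\mu_1,\dots,\mu_N$. Hence $M=f\mathcal I$. Comparing residues in (8) and (11) yields (ii).

(ii) ⇒ (i): By (8) and (11), $M=f\mathcal I$. So the points of $\sigma(S_{v\varphi})$ other than the $\lambda_j$ are exactly the $\mu_j$.

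For the last assertion take $0\ne h\in\mathcal R(P_{lj})$. The non-zero vector $\sqrt{c_l}\,\iota_ih-\sqrt{c_i}\,\iota_lh$ is annihilated by $\Delta-\lambda_j$ and by $J^*$. By (10), $\lambda_j\in\sigma(S_{v\varphi})$. ∎

### 4.2 Universality of fusion frame systems

**Theorem 4.3.** *For every unitary problem there are a spectral type $\Lambda$ with*

$$
|\Lambda_i|\le2\quad(1\le i\le n),\qquad\Lambda_{\rm fus}=\{\tfrac12,1\},
$$

*and a rational affine map $w:[0,1]^k\to(0,\infty)^n$ such that the following holds for every $t$. The classes of solutions at $t$ are in bijection with the equivalence classes of fusion frame systems of type $\Lambda$ with squared weights $w(t)$. The bijection preserves direct sums and multiplies dimensions by $3n$. The fusion frame of each such system is a fusion Riesz basis.*

*Proof.* Pass to the projection problem (2) given by Proposition 3.1. We suppress $t$ from the notation. Identify the disjoint union $X\sqcup Y\sqcup\{*\}$ with $\{1,\dots,N\}$, and take $\lambda_j,\mu_j,r_j$ for this $N$. Extend the family $(\beta_y)$ to all $N$ indices by

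$$
\beta_x=\sum_{y\in Y}\alpha_{yx}\quad(x\in X),\qquad\beta_*=\sum_{x\in X}\beta_x-\sum_{y\in Y}\beta_y.
$$

After multiplying all equations (2) by a small positive rational number, we may assume that $\beta_j<r_j$ on the cube for every $j$.

We use three groups of subspaces.

| One subspace for each | $c_i$ | $\Lambda_i$ |
|---|---|---|
| $(y,x)\in Y\times X$ | $\alpha_{yx}$ | $\{\lambda_y,\lambda_x\}$ |
| $x\in X$ | $\beta_x$ | $\{\lambda_x,\lambda_*\}$ |
| $j\in\{1,\dots,N\}$ | $r_j-\beta_j$ | $\{\lambda_j\}$ |

The $c_i$ are positive and rational affine in $t$. Their sum is $2\sum_x\beta_x+1-\sum_j\beta_j=1$. We set

$$
w_i=1-c_i/2,\qquad\Lambda_{\rm fus}=\{\tfrac12,1\},\qquad\Lambda_{\rm glob}=\{\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_N\}.
$$

By Lemma 4.1 it suffices to consider model systems, and these are fusion Riesz bases. The conditions $\sigma(S_i)\subseteq\Lambda_i$ say that the operators $S_i$ of the three groups have the forms

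$$
\lambda_yp_{yx}+\lambda_x(\mathcal I-p_{yx}),\qquad\lambda_xp_x+\lambda_*(\mathcal I-p_x),\qquad\lambda_j\mathcal I,
$$

with projections $p_{yx},p_x$ on $\mathcal K$. By Proposition 4.2, the inclusion $\sigma(S_{v\varphi})\subseteq\Lambda_{\rm glob}$ is equivalent to

$$
\begin{aligned}
\sum_{x}\alpha_{yx}p_{yx}&=\beta_y\mathcal I&&(y\in Y),\\
\sum_{y}\alpha_{yx}(\mathcal I-p_{yx})+\beta_xp_x&=\beta_x\mathcal I&&(x\in X),\\
\sum_{x}\beta_x(\mathcal I-p_x)&=\beta_*\mathcal I.
\end{aligned}
$$

The second line says that $p_x=\sum_y(\alpha_{yx}/\beta_x)\,p_{yx}$. By (P), it holds if and only if $p_{yx}=p_x$ for all $y$. The first line then becomes (2), and the third follows by summing (2) over $y$.

So the spectral inclusions hold precisely for the model systems built from solutions of (2). By Proposition 3.1, no $p_x$ in such a solution equals $0$ or $\mathcal I$. Hence $\sigma(S_i)=\Lambda_i$. Every $\lambda_j$ occurs in the third group and in one of the first two, so Proposition 4.2 also gives $\sigma(S_{v\varphi})=\Lambda_{\rm glob}$.

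Lemma 4.1 and Proposition 3.1 now provide the bijection of classes. A solution on $\mathcal L$ corresponds to a system in $\mathcal L^{3n}$, and the construction commutes with direct sums. ∎

On a fusion Riesz basis, the equation $S_{v\varphi}=S_V$ admits only Parseval local frames [10, Section 4.2]. Without the Riesz property, the same equation is universal.

**Theorem 4.4.** *The bijection of Theorem 4.3 can also be obtained with a spectral type $\Lambda'$ on $n+2$ subspaces for which $\Lambda'_{\rm fus}=\Lambda'_{\rm glob}=\{1\}$. That is, the fusion frame and the global frame are both Parseval.*

*Proof.* Take $\Lambda$ and $w$ from the previous proof. Choose a rational $\delta>0$ with $\delta(n+1)<1$ and $\delta(1+\lambda_N)<1$. Put $w'=(\delta w,\ \delta/2,\ 1-\delta)$ and

$$
\Lambda'_i=1+\Lambda_i\quad(i\le n),\qquad\Lambda'_{n+1}=\{1\},\qquad\Lambda'_{n+2}=1-\tfrac{\delta}{1-\delta}\Lambda_{\rm glob}.
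$$

Consider a system of type $\Lambda'$ with squared weights $w'$ and local frame operators $S'_i$. For $h\perp V_{n+2}$, the Parseval property of the fusion frame gives $\|h\|^2\le\delta(n+1)\|h\|^2$. So $V_{n+2}=\mathcal H$.

Equip $V_1,\dots,V_n$ with the squared weights $w$ and the local frame operators $S'_i-\mathcal I$, and define $S_V,S_{v\varphi}$ from them by (1). The two Parseval conditions are then equivalent to

$$
\pi_{V_{n+1}}=2(\mathcal I-S_V),\qquad S'_{n+2}=\mathcal I-\tfrac{\delta}{1-\delta}S_{v\varphi}.
$$

Together with Lemma 4.1, this shows that the smaller system has type $\Lambda$. Conversely, these formulas extend every system of type $\Lambda$ with squared weights $w$ uniquely to one of type $\Lambda'$ in the same space. Both passages respect equivalence and direct sums. ∎

### 4.3 The admissible weights

We can now prove our main result.

**Theorem 4.5.** *For $E_0,E\subseteq[0,1]^k$ the following are equivalent.*

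*(i) There are a spectral type $\Lambda$ and a rational affine map $w:[0,1]^k\to(0,\infty)^n$ with*

$$
E_0=w^{-1}\big(W_{\rm fin}(\Lambda)\big),\qquad E=w^{-1}\big(W(\Lambda)\big).
$$

*(ii) $E_0$ is a computable union, $E$ is a computable intersection, and $E_0\subseteq E$.*

*(iii) Statement (i) holds with $w$ injective, $|\Lambda_i|\le2$ for all $i$, and $\Lambda_{\rm fus}=\{\frac12,1\}$, and all fusion frames involved are fusion Riesz bases.*

*(iv) Statement (i) holds with $w$ injective and $\Lambda_{\rm fus}=\Lambda_{\rm glob}=\{1\}$.*

*Proof.* (i) ⇒ (ii): Describe a system by the eigenprojections

$$
(P_{i,\lambda})_{\lambda\in\Lambda_i\cup\{0\}}\ \text{ of }S_{\varphi^{(i)}}\pi_{V_i},\qquad(P'_\lambda)_{\lambda\in\Lambda_{\rm fus}}\ \text{ of }S_V,\qquad(P''_\lambda)_{\lambda\in\Lambda_{\rm glob}}\ \text{ of }S_{v\varphi}.
$$

By (1), such projections come from a system of type $\Lambda$ with squared weights $w(t)$ if and only if each family sums to $\mathcal I$, all members with $\lambda\ne0$ are non-zero, and

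$$
\sum_iw_i(t)\sum_{\lambda\in\Lambda_i}P_{i,\lambda}=\sum_\lambda\lambda P'_\lambda,\qquad
\sum_iw_i(t)\sum_{\lambda\in\Lambda_i}\lambda P_{i,\lambda}=\sum_\lambda\lambda P''_\lambda.
$$

So Proposition 3.4 applies.

(ii) ⇒ (iii), (iv): Apply Theorem 4.3, respectively Theorem 4.4, to the unitary problem of Proposition 3.3. The weights determine the $\alpha_{yx}(t)$. These determine the coefficients of the unitary problem, and hence $t$. Thus $w$ is injective.

Each of (iii) and (iv) contains (i). ∎

**Example 4.6.** (a) With $E_0=\emptyset$ and $E=[0,1]$, we obtain a segment of squared weights which can be realized, but only in infinite dimensions.

(b) Let $f_c(z)=z^2+c$. The Mandelbrot set is cut out by the polynomial inequalities $|f_c^{\,j}(0)|^2\le4$, $j\in\mathbb N$, for the iterates of $f_c$. After rescaling it into $[0,1]^2$, it occurs as $E$ in (iii) and in (iv).

(c) Let $\Omega=\sum_{j\in A}4^{-j}$, where $A\subseteq\mathbb N$ is computably enumerable but undecidable. Then $E=[\Omega,1]$ occurs. So the threshold for existence can be an uncomputable number, although all data are rational.

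**Corollary 4.7.** *There is a single spectral type $\Lambda$, which may be chosen as in (iii) or as in (iv), with the following properties.*

*(a) Every pair $E_0\subseteq E\subseteq[0,1]$ as in (ii) is the pair of preimages of $W_{\rm fin}(\Lambda)$ and $W(\Lambda)$ under an injective rational affine map.*

*(b) No decidable subset of $\mathbb Q^n$ contains $W_{\rm fin}(\Lambda)\cap\mathbb Q^n$ and is contained in $W(\Lambda)$. In particular, existence for given rational squared weights is undecidable, both in finite-dimensional and in arbitrary Hilbert spaces.*

*(c) The least dimension in which $w\in W_{\rm fin}(\Lambda)\cap\mathbb Q^n$ can be realized is not bounded by any computable function on $\mathbb Q^n$.*

*Proof.* (a) Number by $e\ge0$ all pairs of algorithms that list basic subsets of $[0,1]$. Run the two algorithms of the $e$-th pair in parallel, and denote their outputs by $F'$ and $F$. Discard an output whenever keeping it would produce two kept sets with $F'\not\subseteq F$. This is decidable by Tarski's theorem.

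Let $E_0^e$ be the union of the kept $F'$, and $E^e$ the intersection of the kept $F$. Then $E_0^e\subseteq E^e$, and every pair as in (ii) appears for some $e$. In $[0,1]^2$ consider the sets

$$
\bigcup_e\{2^{-e}\}\times E_0^e\qquad\text{and}\qquad\big(\{0\}\times[0,1]\big)\cup\bigcup_e\{2^{-e}\}\times E^e.
$$

The first is a computable union and is contained in the second. The second is effectively closed, since it arises by deleting the strips $(2^{-e-1},2^{-e})\times[0,1]$ and the sets $(2^{-e-1},2^{-e+1})\times([0,1]\setminus F)$ for the kept $F$ of the $e$-th pair. Apply Theorem 4.5 and restrict $w$ to the segments $\{2^{-e}\}\times[0,1]$.

(b) By a classical theorem of Kleene, there are disjoint computably enumerable sets $A,B\subseteq\mathbb N$ which no decidable set separates. Apply (a) to

$$
E_0=\{2^{-j}:j\in A\},\qquad E=[0,1]\setminus\bigcup_{j\in B}(2^{-j-1},2^{-j+1}).
$$

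A decidable set as in (b) would separate $A$ from $B$.

(c) A computable bound, together with Tarski's theorem, would make $W_{\rm fin}(\Lambda)\cap\mathbb Q^n$ decidable. ∎

Needham and Shonkwiler [16, Theorem 1.9] showed that in $\mathbb C^d$ the systems with given weights and given local and global eigenvalue lists form a path-connected space. Prescribing the spectrum of $S_V$ as well leads instead to universality in the spirit of Mnëv [15]. We give the classes of systems in $\mathbb C^d$ the topology of the matrix tuples $(S_{\varphi^{(i)}}\pi_{V_i})_i$ modulo unitary conjugation.

**Corollary 4.8.** *Let $g$ be an integer polynomial whose real zero set $Z$ lies in $(-1,1)^m$. There are a spectral type, rational squared weights and a dimension $d$ such that the space of classes of the corresponding systems in $\mathbb C^d$ is homeomorphic to $2^m$ disjoint copies of $Z$. All these systems have the same eigenvalue multiplicities on all three levels.*

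*Proof.* Apply Theorem 4.3 to the equation $g(\operatorname{Re}u_1,\dots,\operatorname{Re}u_m)=0$, with the factors in any fixed order, and take $d=3n$. The one-dimensional solutions form $2^m$ copies of $Z$, one for each choice of the signs of the $\operatorname{Im}u_a$. The model system depends continuously on $u$. We thus have a continuous bijection from a compact space onto a Hausdorff space, which is a homeomorphism.

The local multiplicities are fixed by Proposition 3.1, and $S_V=G$ does not depend on $u$. Finally, (10) and (11) give

$$
\det(S_{v\varphi}-z)=\det G\cdot\det(\Delta-z)\cdot f(z)^3,
$$

which does not depend on $u$ either. ∎

We have not tried to minimize the number of subspaces in Corollary 4.7. We also do not know whether undecidability persists when all local frames are tight.

## References

[1] A. Alekseev, M. Christandl, T. C. Fraser, *The tetrahedral Horn problem and asymptotics of U(n) 6j symbols*, arXiv:2510.04877.

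[2] M. Bownik, K. Luoto, E. Richmond, *A combinatorial characterization of tight fusion frames*, Pacific J. Math. 275 (2015).

[3] P. G. Casazza, G. Kutyniok, *Frames of subspaces*, Contemp. Math. 345 (2004).

[4] P. G. Casazza, G. Kutyniok, S. Li, *Fusion frames and distributed processing*, Appl. Comput. Harmon. Anal. 25 (2008).

[5] O. Christensen, *An Introduction to Frames and Riesz Bases*, 2nd ed., Birkhäuser, 2016.

[6] T. Fritz, *Quantum logic is undecidable*, Arch. Math. Logic 60 (2021). See also *Curious properties of free hypergraph C\*-algebras*, arXiv:1808.09220.

[7] T. Fritz, T. Netzer, A. Thom, *Can you compute the operator norm?*, Proc. Amer. Math. Soc. 142 (2014).

[8] H. Fu, C. A. Miller, W. Slofstra, *The membership problem for constant-sized quantum correlations is undecidable*, arXiv:2101.11087.

[9] W. Fulton, *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc. 37 (2000).

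[10] L. Köhldorfer, P. Balazs, *On the relation of the frame-related operators of fusion frame systems*, arXiv:2303.15129.

[11] P. Koiran, M. Cosnard, M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. 132 (1994).

[12] S. A. Kruglyak, V. I. Rabanovich, Yu. S. Samoilenko, *On sums of projections*, Funct. Anal. Appl. 36 (2002).

[13] P. Massey, M. Ruiz, D. Stojanoff, *The structure of minimizers of the frame potential on fusion frames*, J. Fourier Anal. Appl. 16 (2010).

[14] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[15] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Math. 1346, Springer, 1988.

[16] T. Needham, C. Shonkwiler, *Fusion frame homotopy and tightening fusion frames by gradient descent*, arXiv:2208.11045.

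[17] V. Ostrovskyi, Yu. Samoilenko, *Introduction to the Theory of Representations of Finitely Presented \*-Algebras I*, Harwood, 1999.

[18] A. Prestel, C. N. Delzell, *Positive Polynomials*, Springer, 2001.

[19] S. Rabanovich, A. A. Yusenko, *On decompositions of the identity operator into a linear combination of orthogonal projections*, Methods Funct. Anal. Topology 16 (2010).

[20] W. Slofstra, *Tsirelson's problem and an embedding theorem for groups arising from non-local games*, J. Amer. Math. Soc. 33 (2020).
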